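# THE EXACT ORDER OF MINIMAL DISPLACEMENT FOR MAPPINGS THAT ARE NONEXPANSIVE UP TO AN ERROR IN HILBERT AND $L_p$ SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a self-mapping of a convex set of diameter at most $D$ with $\|Tx-Ty\|\le\|x-y\|+\delta$, where $0<\delta\le D$. In an infinite-dimensional Hilbert space, the largest possible value of $\inf_x\|x-Tx\|$ is shown to have exact order $\delta\sqrt{1+\ln(D/\delta)}$. One explicit viscosity iteration, independent of $\delta$ and $D$, asymptotically attains this order in mean square. The exact order is also found in $L_p[0,1]$ $(1\le p<\infty)$, $\ell_p$ $(1<p\le\infty)$, $c_0$ and $C[0,1]$, and with $\delta$ replaced by any nonnegative concave function of $\|x-y\|$ on $[0,\infty)$. Neither compactness nor continuity is assumed.

**Keywords.** Approximate fixed point; Asymptotic smoothness; Minimal displacement; Nonexpansive mapping; Viscosity iteration.

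## 1. Introduction-Preliminaries

Many methods for variational inequalities rest on one existence theorem: a nonexpansive self-mapping of a nonempty bounded closed convex subset $C$ of a Hilbert space has a fixed point [3]. The iterations of Halpern [9] and Moudafi [16] approximate such a point in norm. Li and Yang [12] combined the viscosity method with a projection step for a cocoercive operator $A$ and with an error term:
$$
\begin{cases}
w_n=(1-\alpha_n)x_n+\alpha_nf(x_n),\\
y_n=(1-\beta_n)TP_C(Id-r_nA)w_n+\beta_nErr_n,\\
x_{n+1}=\gamma_nx_n+(1-\gamma_n)y_n.
\end{cases}\tag{1.1}
$$
Their strong convergence theorem needs no compactness, but it assumes that a solution exists and that $\sum\beta_n<\infty$. See [13] for convergence rates under summable errors.

We ask what remains, still without compactness, when the error belongs to the operator and never disappears. Say that $T:C\to C$ has *defect* $\delta$ if
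$$
\|Tx-Ty\|\le\|x-y\|+\delta,\qquad\forall x,y\in C.\tag{1.2}
$$
Bounded perturbations of nonexpansive mappings satisfy (1.2), and so do projection steps for approximately cocoercive operators. Condition (1.2) does not presuppose an unperturbed operator. Fixed points may now fail to exist, and the accuracy of every method is limited by the *minimal displacement*
$$
d(T)=\inf_{x\in C}\|x-Tx\|.
$$
Throughout, $C$ is a nonempty convex subset of a real Banach space $X$, and $\operatorname{diam}C\le D$ with $D>0$.

If $C$ is compact, then (1.2) gives $d(T)\le\delta$; see Klee [11]. Without compactness, iterating $(1-t)T+tu$ for a fixed $u\in C$ gives $d(T)\le\delta/t+tD$, hence $d(T)\le2\sqrt{\delta D}$. Goebel [8] proved $d(T)\le(1-1/k)D$ for $k$-Lipschitz mappings with $k\ge1$, and Lin and Sternfeld [14] showed that $d(T)$ can be positive for Lipschitz mappings. Kirk [10] proved $d(T)\le\delta$ under the stronger condition $\|Tx-Ty\|\le\max\{\|x-y\|,\delta\}$. Iterations for expansive Lipschitz mappings were recently studied in [2, 5]. We know of no earlier determination of the order of $d(T)$ under (1.2).

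We prove that, for $0<\delta\le D$, the supremum of $d(T)$ over all $C\subset X$ and all $T$ with defect $\delta$ has exact order
$$
\delta\bigl(1+\ln(D/\delta)\bigr)^{1/p},\tag{1.3}
$$
where $p$ is given by the following table.

| Space $X$ | $p$ |
|---|---|
| infinite-dimensional Hilbert space | $2$ |
| $L_s[0,1]$, $1\le s<\infty$ | $\min\{s,2\}$ |
| $\ell_s$, $1<s<\infty$ | $s$ |
| $C[0,1]$, $\ell_\infty$ | $1$ |
| $c_0$ | $\infty$ |

Thus the loss of compactness costs exactly the square root of a logarithm in Hilbert space. We also show that it never costs more than one logarithm in any Banach space. The upper bounds come from one inequality valid for every self-mapping of $C$ (Theorem 2.1). Theorem 2.2 gives matching examples. Theorem 2.3 gives an iteration attaining the Hilbert space bound, whereas (1.1) can stall at a residual of order $\sqrt{\delta D}$ (Remark 2.1).

Several ideas are borrowed. Accumulating anchors at successive scales is the recursive regularization of [1, 4]. The joint use of Brouwer's theorem and asymptotic smoothness is familiar from the Gorelik principle; see [7]. The weights in Theorem 2.3 come from discrete fractional calculus [15], and the Fourier argument is related to the multiplier method of [19]. The main new step is to make the anchors compact-valued functions of the unknown point and to determine them all at once.

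Call $\omega:[0,\infty)\to[0,\infty)$ a *gauge* if $\omega$ is nondecreasing and $\omega(t)/t$ is nonincreasing for $t>0$. Every nonnegative concave function on $[0,\infty)$ is a gauge. We say that $T$ is *$\omega$-nonexpansive* if
$$
\|Tx-Ty\|\le\|x-y\|+\omega(\|x-y\|),\qquad\forall x,y\in C.
$$
Put $\bar\omega(t)=\min\{\omega(t),t\}$, which is again a gauge, and
$$
I_p(\omega,D)=\Bigl(\int_0^D\bar\omega(t)^p\,\frac{dt}t\Bigr)^{1/p}\quad(1\le p<\infty),\qquad I_\infty(\omega,D)=\bar\omega(D).
$$
For $\omega\equiv\delta\in(0,D]$ and $p<\infty$, one has $I_p=\delta(1/p+\ln(D/\delta))^{1/p}$.

For an arbitrary $T:C\to C$ and $r>0$, let $\lambda_T(r)$ be the least $\lambda\ge0$ such that
$$
\|Tx-Ty\|\le(1+\lambda)\max\{\|x-y\|,r\},\qquad\forall x,y\in C.
$$
This function is finite and nonincreasing, and $\lambda_T(D)=0$. If $T$ is $\omega$-nonexpansive, then $\lambda_T(r)\le\omega(r)/r$.

We use the following form of asymptotic uniform smoothness, in which $\|\cdot\|_p$ denotes the $\ell_p$ norm of a scalar sequence. For $1\le p\le\infty$, say that $X$ has *property $(S_p)$ with constant $\sigma$* if there is an equivalent norm $|\cdot|\ge\|\cdot\|$ with the following property. For all $x\in X$ and $R,\eta>0$, some weak neighborhood $U$ of $0$ satisfies
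$$
|x+y|\le\bigl\|(|x|,\sigma\|y\|)\bigr\|_p+\eta,\qquad\forall y\in U\text{ with }\|y\|\le R.\tag{1.4}
$$
By passing to a finite net, one can choose a single $U$ for all $x$ in a given compact set.

**Remark 1.1.** Every Banach space has $(S_1)$ with $\sigma=1$. Hilbert spaces have $(S_2)$ with $\sigma=1$: take $U=\{y:2|\langle x,y\rangle|<\eta^2\}$. The spaces $\ell_p$ $(p<\infty)$ and $c_0$ have $(S_p)$ and $(S_\infty)$, respectively, with $\sigma=1$: truncate $x$ and require the first coordinates of $y$ to be small.

A norm with modulus of smoothness of power type $p\in(1,2]$ satisfies $|x+y|^p\le|x|^p+p\langle j_p(x),y\rangle+c|y|^p$, where $j_p$ is the duality mapping [18]. This yields $(S_p)$. Hence $L_s$ has $(S_{\min\{s,2\}})$ for $1<s<\infty$. By Pisier's renorming theorem [17], every uniformly convex space has $(S_p)$ for some $p>1$.

We need three lemmas. The first is a variant of the Schauder projection, and the second uses Edelstein's asymptotic radius [6].

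**Lemma 1.1.** *Let $\Psi$ be a finite nonempty family of bounded continuous convex functions on $C$, and let $\eta>0$. There are a convex polytope $K\subset C$ and a continuous mapping $\pi:C\to K$ such that $\psi(\pi x)\le\psi(x)+\eta$ for all $x\in C$ and $\psi\in\Psi$.*

*Proof.* The pseudometric $\varrho(x,y)=\max_{\psi\in\Psi}|\psi(x)-\psi(y)|$ is totally bounded. Choose $y_1,\dots,y_m\in C$ with $\min_i\varrho(x,y_i)<\eta$ for all $x\in C$. Put $h_i(x)=\max\{\eta-\varrho(x,y_i),0\}$ and $\pi x=\sum_ih_i(x)y_i/\sum_ih_i(x)$. The conclusion follows from convexity. □

**Lemma 1.2.** *Let $q,r>0$, and let $S:C\to C$ satisfy $\|Sx-Sy\|\le q\max\{\|x-y\|,r\}$ for all $x,y\in C$. There is a convex $1$-Lipschitz function $\varphi:C\to[0,D]$ such that*
$$
\|x-y\|\le\varphi(x)+\varphi(y),\qquad\varphi(Sx)\le q\max\{\varphi(x),r\},\qquad\forall x,y\in C.
$$

*Proof.* Fix $y_0\in C$ and take $\varphi(x)=\limsup_m\|x-S^my_0\|$. □

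**Lemma 1.3.** [14] *Every closed ball of positive radius in an infinite-dimensional Banach space has a Lipschitz self-mapping $F$ with $d(F)>0$.*

## 2. Main Results

**Theorem 2.1.** *Let $X$ have $(S_p)$ with constant $\sigma$. Let $C\subset X$ be nonempty and convex with diameter at most $D$, and let $T:C\to C$ be any mapping. Put $r_j=2^{-j}D$ and $\lambda_j=\lambda_T(r_j)$. Then, for every $n\ge0$,*
$$
d(T)\le8\sigma\bigl\|(\lambda_jr_j)_{j=1}^n\bigr\|_p+2(1+\lambda_n)r_n.\tag{2.1}
$$

*Proof.* Fix $\varepsilon>0$. With $M_{-1}=0$, put, for $0\le j\le n$,
$$
M_j=\lambda_j+\varepsilon,\qquad\mu_j=M_j-M_{j-1}\ge0,\qquad q_j=\frac{1+\lambda_j}{1+M_j}<1.
$$
Let $\eta>0$ be so small that
$$
(4+2M_n)\eta\le(1-q_j)r_j,\qquad0\le j\le n.\tag{2.2}
$$

*Step 1. The anchors.* We construct finite families $\Psi_0\subset\dots\subset\Psi_{n+1}$, starting from $\Psi_0=\{0\}$. For each $j$, let $\pi_j:C\to K_j$ be given by Lemma 1.1 for $\Psi_j$ and $\eta$. Once $\pi_0,\dots,\pi_j$ are known, we obtain $\Psi_{j+1}$ by adding two kinds of functions to $\Psi_j$.

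(a) Choose a finite $\eta$-net $B_j$ in the compact set $\sum_{i\le j}\mu_iK_i$. For $b\in B_j$, the mapping
$$
S_{j,b}x=\frac{Tx+b}{1+M_j}
$$
sends $C$ into $C$ and satisfies the hypothesis of Lemma 1.2 with $q_j$ and $r_j$. Add the resulting functions $\varphi_{j,b}$.

(b) Let $Q_j$ be the compact set of all sums $\sum_{i\in J}M_i(v_{i+1}-v_i)$, where $J\subset\{0,\dots,j-1\}$ and $v_i\in K_i$ for $0\le i\le j$. Choose finitely many $f\in X^*$ such that the inequality in (1.4) holds whenever $x\in Q_j$, $\|y\|\le M_nD$, and $|f(y)|\le2M_n\eta$ for all these $f$. This is possible after rescaling the functionals that define $U$. Add the restrictions of $\pm f$ to $C$.

*Step 2. A finite-dimensional equation.* Cover $K_{n+1}$ by finitely many open balls of radius $\eta$ with centers $c_m\in K_{n+1}$. Take a subordinate partition of unity $\{\theta_m\}$, and put
$$
T'x=\sum_m\theta_m(x)Tc_m,\qquad\Phi x=\frac{T'x+\sum_{i=0}^n\mu_i\pi_ix}{1+M_n}.
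$$
The mapping $\Phi:K_{n+1}\to C$ is continuous. By Brouwer's theorem, there is $x\in K_{n+1}$ with $x=\pi_{n+1}\Phi x$. Write $v_i=\pi_ix$ for $0\le i\le n$, and $v_{n+1}=x$.

*Step 3. Localization at every scale.* Fix $0\le j\le n$. Choose $b\in B_j$ within $\eta$ of $\sum_{i\le j}\mu_iv_i$, and write $S=S_{j,b}$ and $\varphi=\varphi_{j,b}$. The point
$$
y=\frac{T'x+\sum_{i\le j}\mu_iv_i}{1+M_j}\in C
$$
lies within $\eta$ of $\sum_m\theta_m(x)Sc_m$. Moreover, $\varphi(c_m)\le\varphi(x)+\eta$ whenever $\theta_m(x)>0$. Therefore
$$
\varphi(y)\le q_j\max\{\varphi(x),r_j\}+2\eta.
$$
Since $\varphi\in\Psi_i$ for all $i>j$, we have $\varphi(v_i)\le\varphi(x)+\eta$ for these $i$, and also $\varphi(x)\le\varphi(\Phi x)+\eta$. Now $(1+M_n)\Phi x=(1+M_j)y+\sum_{j<i\le n}\mu_iv_i$, so convexity gives
$$
(1+M_n)(\varphi(x)-\eta)\le(1+M_j)\varphi(y)+(M_n-M_j)(\varphi(x)+\eta).
$$
Consequently,
$$
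\varphi(x)\le q_j\max\{\varphi(x),r_j\}+(3+2M_n)\eta.
$$
By (2.2), this excludes $\varphi(x)\ge r_j$, and it then gives $\varphi(x)\le r_j-\eta$. Hence $\varphi(v_i)\le r_j$ for all $i>j$, and $\varphi(Sx)\le r_j$. Lemma 1.2 yields
$$
\|v_i-v_l\|\le2r_j\quad(i,l>j),\qquad\|x-Sx\|\le2r_j.\tag{2.3}
$$

*Step 4. Summation.* Put $y_j=M_j(v_{j+1}-v_j)$, so that $\sum_{i=0}^n\mu_i(x-v_i)=\sum_{j=0}^ny_j$. For $j=n$ in Step 3, we have $(1+M_n)(x-Sx)=x-Tx+M_nx-b$. Thus
$$
\|x-Tx\|\le2(1+M_n)r_n+\eta+\Bigl\|\sum_{j=0}^ny_j\Bigr\|.\tag{2.4}
$$
Here $\|y_0\|\le\varepsilon D$, because $\lambda_0=0$. For $j\ge1$, (2.3) gives $\|y_j\|\le2M_jr_{j-1}=4M_jr_j$.

Let $1\le j\le n$, and let $f$ be a functional chosen in (b) for $Q_{j-1}$. Then $|f(v_i-x)|\le\eta$ for $i\ge j$, so $|f(y_j)|\le2M_n\eta$. Also $\|y_j\|\le M_nD$. Any sum $s$ of the vectors $y_i$ over a set of indices $i\le j-2$ lies in $Q_{j-1}$. Hence
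$$
|s+y_j|\le\bigl\|(|s|,4\sigma M_jr_j)\bigr\|_p+\eta.
$$
Apply this successively to the odd indices, and separately to the positive even indices. It follows that
$$
\Bigl\|\sum_{j=1}^ny_j\Bigr\|\le8\sigma\bigl\|(M_jr_j)_{j=1}^n\bigr\|_p+n\eta.
$$
Insert this into (2.4), let $\eta\to0$, and then let $\varepsilon\to0$. □

**Corollary 2.1.** *Under the assumptions of Theorem 2.1, if $T$ is $\omega$-nonexpansive for a gauge $\omega$, then*
$$
d(T)\le12(\sigma+1)I_p(\omega,D).
$$
*In particular, a defect $\delta\in(0,D]$ implies $d(T)\le24\delta(1+\ln(D/\delta))$ in every Banach space, and $d(T)\le24\delta\sqrt{1+\ln(D/\delta)}$ in a Hilbert space.*

*Proof.* Since $\bar\omega$ is nondecreasing, integration over the intervals $[r_j,2r_j]$ gives
$$
\bigl\|(\bar\omega(r_j))_{j\ge1}\bigr\|_p\le(\ln2)^{-1/p}I_p(\omega,D).\tag{2.5}
$$
This also holds for $p=\infty$. Note that $\lambda_jr_j\le\bar\omega(r_j)$ whenever $\lambda_j\le1$. If all $\lambda_j\le1$, let $n\to\infty$ in (2.1). Otherwise, take the last $n$ with $\lambda_n\le1$. Then $\bar\omega(r_{n+1})=r_{n+1}$, so $2(1+\lambda_n)r_n\le8\bar\omega(r_{n+1})$. In both cases, the result follows from (2.5) and $8/\ln2<12$. □

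The next theorem shows that this bound is sharp for every gauge. Let $Y$ denote the $\ell_1$-sum of countably many copies of $\ell_2$.

**Theorem 2.2.** *Assume one of the following:*

*(i) $1<p<\infty$ and $X$ contains $\ell_p$ isometrically;*

*(ii) $p=1$ and $X$ contains $Y$ isometrically;*

*(iii) $p=\infty$ and $X$ is infinite-dimensional.*

*Then there is $c>0$ with the following property. For every gauge $\omega$ and every $D>0$, some nonempty closed convex set $C\subset X$ of diameter at most $D$ has a $2$-Lipschitz, $\omega$-nonexpansive self-mapping $T$ with*
$$
d(T)\ge c\,I_p(\omega,D).
$$

*Proof.* Replacing $\omega$ by $\bar\omega$, assume that $\lambda(t):=\omega(t)/t\le1$. Every $\omega$-nonexpansive mapping is then $2$-Lipschitz. Let $E$ be $\ell_p$, $\ell_2$ or $X$ in the three respective cases, and let $B\subset E$ be the closed ball of diameter $1$ centered at $0$. By Lemma 1.3, there is an $L$-Lipschitz mapping $F:B\to B$, with $L\ge1$ and $\rho:=d(F)>0$. For $r>0$ and $\kappa\in(0,1]$, define $F_r:rB\to rB$ by
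$$
F_rx=(1-t)x+t\,rF(x/r),\qquad t=\kappa\lambda(r)/L.
$$
This mapping is $(1+\kappa\lambda(r))$-Lipschitz, and $d(F_r)=\kappa\rho\,\omega(r)/L$. In case (iii), take $T=F_D$ with $\kappa=1$; it is $\omega$-nonexpansive because $\lambda(D)s\le\omega(s)$ for $s\le D$.

In the other two cases, put $R_j=4^{-j}D$ for $j\ge1$, and let
$$
C=\prod_{j\ge1}R_jB,\qquad T\bigl((x_j)_j\bigr)=(F_{R_j}x_j)_j.
$$
The norms used below dominate $\|(\|x_j\|)_j\|_p$ and are at most $2\sum_j\|x_j\|$. Thus $C$ is closed and convex, with diameter at most $D$. Since $\omega\le4\omega(R_j)$ on $[R_j,4R_j]$, we have
$$
d(T)\ge\frac{\kappa\rho}L\bigl\|(\omega(R_j))_j\bigr\|_p\ge\frac{\kappa\rho}{6L}I_p(\omega,D).
$$
It remains to choose $\kappa$, depending only on $p$, so that $T$ is $\omega$-nonexpansive. Fix distinct $x,y\in C$, let $s$ be their distance, and put $s_j=\|x_j-y_j\|\le R_j$.

*Case (i).* Use the $\ell_p$-sum of copies of $E$, which is isometric to $\ell_p$. Since $(1+u)^p\le1+2^pu$ for $u\in[0,1]$,
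$$
\|Tx-Ty\|^p\le s^p+2^p\kappa\sum_j\lambda(R_j)s_j^p.
$$
The indices with $R_j\ge s$ contribute at most $\lambda(s)s^p=\omega(s)s^{p-1}$ to the sum. The others contribute at most
$$
\sum_{R_j<s}\omega(R_j)R_j^{p-1}\le\frac{\omega(s)s^{p-1}}{1-4^{1-p}}.
$$
With $\kappa=2^{-p-1}(1-4^{1-p})$, we obtain $\|Tx-Ty\|^p\le s^p+\omega(s)s^{p-1}\le(s+\omega(s))^p$.

*Case (ii).* In the usual norm of $Y$, the defects of the different blocks could add up. We use instead
$$
\|z\|_*=\sum_{j\ge1}N_j(z),\qquad N_j(z)=\Bigl(\sum_{i\le j}4^{i-j}\|z_i\|^2\Bigr)^{1/2}.
$$
Then $\sum_j\|z_j\|\le\|z\|_*\le2\sum_j\|z_j\|$. The mapping $z\mapsto\bigl((2^{i-j}z_i)_{i\le j}\bigr)_j$ embeds $(Y,\|\cdot\|_*)$ linearly and isometrically into $Y$, hence into $X$.

Write $N_j=N_j(x-y)$. We have
$$
N_j(Tx-Ty)^2\le N_j^2+3\kappa\sum_{i\le j}4^{i-j}\lambda(R_i)s_i^2.
$$
Use $\sqrt{a^2+b}\le a+b/(2a)$ and $N_j\ge2^{i-j}N_i$ for $i\le j$. Summing over $j$, and omitting all terms with $s_i=0$, we get
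$$
\|Tx-Ty\|_*\le s+3\kappa\sum_i\frac{\lambda(R_i)s_i^2}{N_i}.
$$
Since $s_i\le N_i$, the indices with $R_i\ge s$ contribute at most $\lambda(s)\sum_is_i\le\omega(s)$ to the sum.

For the remaining indices, put $u_i=N_i/R_i$. Then $s_i/R_i\le\min\{1,u_i\}$, so the $i$th term is at most $\omega(s)\min\{u_i,1/u_i\}$. Because $u_{i+1}\ge2u_i$, these terms sum to at most $4\omega(s)$. Hence $\kappa=1/15$ suffices. □

**Corollary 2.2.** *Let $X$ and $p$ be as in the table of Section 1, and let $\omega$ be a gauge. The supremum of $d(T)$, over all $\omega$-nonexpansive self-mappings of nonempty closed convex subsets of $X$ of diameter at most $D$, lies between two positive multiples of $I_p(\omega,D)$. The multiples depend only on $X$. In particular, the order (1.3) holds. In Hilbert space, the same is true for the ball of diameter $D$ alone.*

*Proof.* The upper bounds follow from Remark 1.1 and Corollary 2.1. The space $L_s[0,1]$ contains $\ell_s$ isometrically (disjoint supports) and $\ell_2$ isometrically (independent Gaussian variables). Since $L_1[0,1]$ is an $\ell_1$-sum of countably many copies of itself, it contains $Y$ isometrically. The spaces $C[0,1]$ and $\ell_\infty$ contain every separable Banach space isometrically. So Theorem 2.2 gives all the lower bounds.

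In Hilbert space, the set $C$ constructed above lies in the ball of diameter $D$ centered at $0$. On that ball, $TP_C$ is $\omega$-nonexpansive, and $\|x-TP_Cx\|\ge\|P_Cx-TP_Cx\|\ge d(T)$. □

The proof of Theorem 2.1 is topological. In Hilbert space, an explicit iteration reaches the same order. Put $a_n=4^{-n}\binom{2n}n$ and $b_k=a_{k-1}-a_k>0$. Then
$$
a_n\le(n+1)^{-1/2},\qquad a_n+\sum_{k=1}^nb_k=1,\qquad\sum_{k\ge1}b_k\zeta^k=1-\sqrt{1-\zeta}\quad(|\zeta|\le1).
$$

**Theorem 2.3.** *Let $C$ be a nonempty convex subset of a real Hilbert space, with diameter at most $D$. Let $T:C\to C$ be $\omega$-nonexpansive for a gauge $\omega$, and let $f:C\to C$ be any mapping. Let $\{Err_n\}\subset C$ and $\{\beta_n\}\subset[0,1]$. Starting from $x_0\in C$, define*
$$
\begin{cases}
y_n=(1-\beta_n)Tx_n+\beta_nErr_n,& n\ge0,\\[2pt]
x_n=a_nf(x_{n-1})+\displaystyle\sum_{k=1}^nb_k\,\frac{x_{n-k}+y_{n-k}}2,& n\ge1.
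\end{cases}\tag{2.6}
$$
*Then, for every $N\ge1$,*
$$
\Bigl(\frac1N\sum_{n<N}\|x_n-Tx_n\|^2\Bigr)^{1/2}\le300\,I_2(\omega,D)+25D\sqrt\tau,\qquad\tau=\frac1{\sqrt N}+\frac1N\sum_{n<N}\beta_n.
$$

*Proof.* Write $I=I_2(\omega,D)$. The case $2I\ge D$ is trivial. The case $I=0$ follows from the others by adding a constant to $\omega$ and letting it tend to $0$. So assume $0<2I<D$. Then $\omega(t)\le t$ for $t\ge2I$, since otherwise $I^2\ge\int_0^{2I}t\,dt=2I^2$.

Translate so that $0\in C$. Put $z_n=(x_n+Tx_n)/2$ for $0\le n<N$, and $z_n=0$ for all other integers $n$. Let
$$
u_n=\sum_{k\ge1}b_kz_{n-k}\in C,\qquad g_n=u_n-z_n.
$$
For $0\le n<N$, put $\varepsilon_n=\|x_n-u_n\|\le D$. By (2.6), $\varepsilon_n\le D\bigl(a_n+\sum_{k=1}^nb_k\beta_{n-k}\bigr)$. Therefore
$$
\frac1N\sum_{n<N}\varepsilon_n\le2D\tau,\qquad\|x_n-Tx_n\|\le2\|g_n\|+2\varepsilon_n.\tag{2.7}
$$
Working in the complexified space, define on $[-\pi,\pi]$
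$$
d\nu(t)=\frac1{2\pi N}\Bigl\|\sum_nz_ne^{int}\Bigr\|^2dt,\qquad w(t)=\sqrt{1-e^{it}}.
$$
The total mass of $\nu$ is at most $D^2$, and
$$
|1-w|\le1,\qquad\operatorname{Re}w\ge|w|/\sqrt2,\qquad2|t|/\pi\le|w|^2\le|t|.
$$
The sequences $u$ and $g$ arise from $z$ through the Fourier multipliers $1-w$ and $-w$. By Parseval's identity,
$$
G^2:=\frac1N\sum_{n\in\mathbb Z}\|g_n\|^2=\int|w|^2d\nu.
$$

Let $J=\lfloor\log_2N\rfloor$, fix $0\le j\le J$, and put $k=2^j$. Write $\Delta z_n=z_{n+k}-z_n$, and similarly for other sequences. Set $h_j(t)=|1-e^{ikt}|^2$ and $s_n=\|\Delta x_n\|$, and define
$$
R_j=\max\Bigl\{2I,\Bigl(\frac1N\sum_{0\le n<N-k}s_n^2\Bigr)^{1/2}\Bigr\}\le D,\qquad e_j=2^{-j/2}R_j.
$$
For $0\le n<N-k$, we have $s_n^2\le\|\Delta u_n\|^2+2D(\varepsilon_n+\varepsilon_{n+k})$. Hence
$$
R_j^2\le4I^2+\int h_j\,d\nu+8D^2\tau.
$$
Since $h_j(t)\le\min\{4,4^jt^2\}$, we have $\sum_j2^{-j}h_j(t)\le8|t|\le13|w|^2$. Thus
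$$
\sum_{j=0}^Je_j^2\le13G^2+8I^2+16D^2\tau.\tag{2.8}
$$

We now use the hypothesis on $T$. For $0\le n<N-k$,
$$
-4\langle\Delta x_n-\Delta z_n,\Delta z_n\rangle=\|Tx_{n+k}-Tx_n\|^2-s_n^2\le2s_n\omega(s_n)+\omega(s_n)^2.
$$
Sum over these $n$ and divide by $N$. Since $\omega(s)\le\omega(R_j)(1+s/R_j)$ and $\omega(R_j)\le R_j$, the right-hand side becomes at most $8R_j\omega(R_j)$.

On the left, replacing $x$ by $u$ costs at most $16D^2\tau$, by (2.7). Extending the sum to $\mathbb Z$ then adds at most $2k$ nonzero terms, each at most $8D^2/N$. Parseval's identity gives
$$
2\sqrt2\int h_j|w|\,d\nu\le4\int h_j\operatorname{Re}w\,d\nu\le8R_j\omega(R_j)+16D^2(\tau+2^j/N).
$$
Where $\pi/2<2^j|t|\le\pi$, one has $h_j\ge2$ and hence $|w|^2\le2^{-j/2}h_j|w|$. For $0\le j\le J$, these sets cover all $t$ with $|t|>\pi/N$. The remaining $t$ contribute at most $\pi D^2/N$ to $G^2$. Summing over $j$ yields
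$$
G^2\le3\sum_{j=0}^Je_j\omega(R_j)+52D^2\tau.\tag{2.9}
$$

The indices with $\omega(R_j)\le e_j/78$ contribute at most $\frac1{26}\sum_je_j^2$ to the right-hand side. Group the other indices according to the value of $i\ge0$ for which $r_{i+1}<R_j\le r_i$, where $r_i=2^{-i}D$. In a nonempty group, $\omega(r_i)=\bar\omega(r_i)$ and $2^{-j/2}<156\,\omega(r_i)/r_i$. Summing a geometric series shows that this group contributes at most $624\,\bar\omega(r_i)^2$ to $\sum_je_j\omega(R_j)$.

By (2.5) and $\bar\omega(r_i)\le2\bar\omega(r_{i+1})$, we have $\sum_{i\ge0}\bar\omega(r_i)^2\le6I^2$. Combining (2.8) and (2.9),
$$
G^2\le\frac{13G^2+8I^2+16D^2\tau}{26}+11232I^2+52D^2\tau.
$$
Therefore $G\le150I+11D\sqrt\tau$, and (2.7) completes the proof. □

We return to the operators of (1.1).

**Corollary 2.3.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, with diameter at most $D$. Let $T:C\to C$ have defect $\delta_1\ge0$. Let $A:C\to H$ satisfy, for some $c>0$ and $\delta_2\ge0$,*
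$$
\langle Ax-Ay,x-y\rangle\ge c\|Ax-Ay\|^2-\delta_2\|x-y\|,\qquad\forall x,y\in C.
$$
*Let $0<r\le2c$, and assume that $\delta:=\delta_1+r\delta_2\in(0,D]$. If (2.6) is applied to $S=TP_C(Id-rA)$ with $\beta_n\to0$, then*
$$
\liminf_{n\to\infty}\|x_n-Sx_n\|\le300\,\delta\sqrt{1+\ln(D/\delta)}.
$$

*Proof.* Expanding the square gives
$$
\|(Id-rA)x-(Id-rA)y\|^2\le\|x-y\|^2+2r\delta_2\|x-y\|\le(\|x-y\|+r\delta_2)^2.
$$
Hence $S$ has defect $\delta$. Apply Theorem 2.3 and let $N\to\infty$. □

**Remark 2.1.** Scheme (1.1) does not attain this order, even in the plane. Let $C$ be the closed unit disc in $\mathbb C$, let $0<\delta\le1$, and put $\zeta=1+i\sqrt\delta$ and $Tx=P_C(\zeta x)$. Then $T$ has defect $\delta$, and $|x-Tx|\ge|x|\sqrt\delta/|\zeta|$.

Take $A=0$, $f=0$, $\beta_n=0$ and $x_0\ne0$, with $\alpha_n\to0$ and $0<\gamma_n\le\gamma'<1$. Then
$$
x_{n+1}=\bigl(\gamma_n+(1-\gamma_n)t_n\zeta\bigr)x_n,\qquad t_n=\min\{1-\alpha_n,1/|\zeta x_n|\}.
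$$
The multiplier never vanishes. For large $n$, its modulus is at least $1/|\zeta|$, and it exceeds a fixed constant greater than $1$ whenever $|x_n|\le1/|\zeta|$. So $\liminf_n|x_n|\ge|\zeta|^{-2}$, and $\liminf_n|x_n-Tx_n|\ge\sqrt\delta/3$.

**Remark 2.2.** Theorem 2.1 also applies to Hölder mappings. Suppose that $\|Tx-Ty\|\le h\|x-y\|^\alpha$ with $h>0$ and $0<\alpha<1$, and put $\ell=h^{1/(1-\alpha)}$. Then $\lambda_T(r)\le\max\{(\ell/r)^{1-\alpha}-1,0\}$. Take $D=2^m\ell$ with $m$ large, and let $n\to\infty$ in (2.1) with $p=1$. This gives
$$
d(T)\le8\,\frac{2-2^\alpha}{2^\alpha-1}\,\ell
$$
on every bounded convex set in every Banach space. As $\alpha\to1$, this improves Kirk's bound $d(T)\le\ell$ [10] by a factor of order $1-\alpha$.

**Remark 2.3.** The numerical constants, and the dependence on $N$ in Theorem 2.3, are not claimed to be optimal. For $\ell_1$, the results above place the order between $\delta$ and $\delta(1+\ln(D/\delta))$, but do not determine it.
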